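\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\As}{A_\star}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Risk}{\mathfrak{R}}

\title{Median Matrix Completion: from Frobenius to Spectral Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bounded $n\times n$ median matrix of rank $r$ can be estimated from $N$ noisy entries with normalized Frobenius error $\sqrt{rn/N}$, just like a mean matrix. In spectral norm, a mean matrix can be estimated about $\sqrt r$ times more accurately. We determine how much of this gain is available for the median. The penalized least absolute deviation estimator and the pseudo-data refinement of Liu, Mao and Wong obtain none of it in the worst case. For Cauchy noise, the minimax spectral error is exactly of order $\sqrt{n\log\log r/N}$. For i.i.d.\ noise with an unknown Lipschitz density, it is $\sqrt{n/N}+rn/N$ up to logarithms. When the density may depend on the row, it is $\sqrt{rn/N}$ up to logarithms, so that no estimator improves substantially on the Frobenius bound. The first two rates are attained by a single refinement step with new pseudo data.
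\end{abstract}

\section{Introduction}

Matrix completion (MC) is the problem of recovering a large low-rank matrix from a small fraction of its entries. In the trace regression model, one observes
\begin{equation}\label{eq:model}
Y_k=\langle X_k,\As\rangle+\epsilon_k,\qquad k=1,\dots,N,
\end{equation}
where $\As$ is an $n\times n$ matrix of rank at most $r$, each $X_k$ is a random canonical basis matrix $e_ie_j^{\rm T}$, and $\langle X,A\rangle={\rm tr}(X^{\rm T}A)$. Median MC assumes that the noise has median zero and requires no moments. Liu, Mao and Wong \cite{LMW} proposed a scalable method for it, which refines a rough estimator by least squares fits to \emph{pseudo data} built from the signs of the residuals. Their stated rate for $\|\wh A-\As\|_F/n$ is $\sqrt{rn\log n/N}$. In this norm, only the logarithm can be improved.

The spectral norm leaves much more room. It governs the accuracy of singular values and singular subspaces, and the main lemma of \cite{LMW} is stated in it. For centered light-tailed noise, $\|\wh A-\As\|/n$ can be made of order $\sqrt{n\log n/N}$, whatever the rank \cite{KLT}. If pseudo data turned median MC into mean MC without loss, the same rate would hold for the median. We show that it does not in general, and we find the rates that replace it.

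\subsection{Related Work}

Spectral-norm rates for mean MC were obtained in \cite{KLT,Lounici}, and Minsker \cite{Minsker} extended the underlying estimate to noise with two moments. Wang and Fan \cite{WF} treat incoherent matrices, also with finite variance. For the absolute deviation loss, the guarantees in \cite{EG,ACL,LMW,Shen} concern the Frobenius norm or larger norms. For the bounded matrices considered here, the best spectral bound we know is the one inherited from the Frobenius norm, and the best lower bound we know is that of mean MC. These differ by a factor of at least $\sqrt r$.

A second line of work begins with Neyman and Scott \cite{NS}. Quantile estimators with many nuisance parameters have a second-order bias, which has been studied for divide-and-conquer methods \cite{VCC} and for panels \cite{GGV,CW}. Those results concern particular estimators, whereas our minimax lower bounds cover all estimators. Quantiles in deconvolution are studied in \cite{DRT}. In MC, a low-rank signal can be confused with an unknown noise variance when entries are not sampled repeatedly \cite{CKLN}.

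Several of our tools are borrowed. Removing bias by inverting a convolution is classical \cite{Stefanski}. Our upper and lower bounds for Student noise are guided by the duality between such estimators and two-point lower bounds \cite{PW}. The iterated logarithm reflects the known rate at which analytic continuation loses accuracy along a strip \cite{Trefethen}. Our construction for unknown noise is a quantitative relative of the non-identifiability of repeated measurement models whose characteristic functions have gaps; see \cite{EW}.

\subsection{Our Goal and Contributions}

Our goal is to find how far median MC can be improved in spectral norm. We first give an example with Cauchy noise on which the estimators of \cite{ACL,LMW} have spectral error $\sqrt{rn\log n/N}$, as large as their Frobenius bound (Theorem \ref{thm:example}). We then obtain the following minimax rates for $\|\wh A-\As\|/n$.

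\begin{center}
\begin{tabular}{l|l|l|l}
\hline
Noise & Rate & Sharp up to & Result\\ \hline
Student, $\alpha<2$ degrees of freedom & $\sqrt{n/N}\,(\log\log r)^{1-\alpha/2}$ & constants & Theorem \ref{thm:student}\\
One unknown density & $\sqrt{n/N}+rn/N$ & logarithms & Theorem \ref{thm:iid}\\
An unknown density in each row & $\sqrt{rn/N}$ & logarithms & Theorem \ref{thm:rows}\\ \hline
\end{tabular}
\end{center}

The second line is the noise model of \cite{LMW}. In the last two lines the hard instances have Gaussian tails, so their mean matrices can be estimated at rate $\sqrt{n\log n/N}$. Thus the median matrix can be polynomially harder to estimate than the mean matrix of the same data.

\section{Model and Algorithms}

\subsection{Regularized Least Absolute Deviation Estimator}

Let $\mathcal B$ be the set of $n\times n$ matrices with entries in $[-1,1]$, and let $\mathcal A_r$ consist of those of rank at most $r$. Given $M$ observations, the estimator of \cite{EG,ACL} is
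\begin{equation}\label{eq:lad}
\wh A_{\rm LAD}\in\arg\min_{A\in\mathcal B}\ \frac1M\sum_{k=1}^M|Y_k-\langle X_k,A\rangle|+\lambda\|A\|_* .
\end{equation}

\subsection{Distributed Estimator and Sign Pseudo Data}

The method of \cite{LMW} solves \eqref{eq:lad} separately on the blocks of a grid and joins the solutions into a matrix $\wh A_0$. With an estimate $\wh f(0)$ of the noise density at zero, it then forms
\begin{equation}\label{eq:pseudo}
\widetilde Y_k=\langle X_k,\wh A_0\rangle+\psi\big(Y_k-\langle X_k,\wh A_0\rangle\big),\qquad \psi(y)=\frac{\sign(y)}{2\wh f(0)} .
\end{equation}
The next iterate minimizes $N^{-1}\sum_k(\widetilde Y_k-\langle X_k,A\rangle)^2+\lambda\|A\|_*$ over $\mathcal B$, and the step is repeated.

\subsection{The Idea of Linearizing Pseudo Data}

If the current error at an entry is $x$, the sign transformation corrects it by $x+O(x^2)$ on average. But an optimal Frobenius bound allows errors of order one throughout a fraction $rn/N$ of the rows. The remainders in those rows can add up to a rank-one bias of normalized size $\sqrt{rn/N}$.

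We therefore look for a transformation whose expectation is nearly linear on all of $[-2,2]$. For a distribution function $G$, define
\[
d(\psi,G)=\sup_{|x|\le2}\Big\{\Big|\int\psi(x+e)\,dG(e)-x\Big|-\frac{|x|}{\sqrt r}\Big\}\ \ge0 .
\]
If $d(\psi,F)=0$ for the noise distribution $F$, one step divides the bias by $\sqrt r$. The cost is the variance of $\psi$ and, when $F$ is unknown, the error in estimating $F$.

Put $L_r=\log(16r)$ and $T_r=\log L_r\ge1$. Let $\Psi$ be the set of $4$-Lipschitz functions whose supremum norm and total variation are at most $C_0L_r$, where $C_0$ is the constant from Lemma \ref{lem:psi}(ii). This set is convex, and compact for locally uniform convergence.

\medskip
\noindent\textbf{Algorithm 1} (Refinement by linearizing pseudo data).
\begin{enumerate}
\item Form three disjoint samples of size $M=\lfloor N/3\rfloor$. On the first, compute $\wh A_0$ by \eqref{eq:lad} with $\lambda=C_1(nM)^{-1/2}$, where $C_1$ is a large absolute constant.
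\item For Student noise, take $\psi$ from Lemma \ref{lem:psi}(i). For unknown noise, compute the residuals $Y_k-\langle X_k,\wh A_0\rangle$ on the second sample and subtract their median. Let $\wh F$ be the resulting empirical distribution function, and let $\psi$ minimize $d(\psi,\wh F)$ over $\Psi$.
\item Summing over the third sample, output
\[
\wh A=\wh A_0+\frac{n^2}{M}\sum_k\psi\big(Y_k-\langle X_k,\wh A_0\rangle\big)X_k .
\]
\end{enumerate}
Replacing $\wh A$ by its best rank-$r$ approximation at most doubles the spectral error.

\section{Theoretical Guarantee}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and set $p=N/n^2$. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on the noise parameters below. Throughout, $n$ exceeds such a constant.

\medskip
\noindent\textbf{(C1)} The $X_k$ are i.i.d.\ uniform on the canonical basis, $\As\in\mathcal A_r$, and $12rn\log n\le N\le n^2/\log n$.

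\medskip
Fix $C_L\ge1$, $0<c_0\le1/100$ and $R\ge7$. Let $\mathcal F$ be the class of $C_L$-Lipschitz densities that have median zero, are at least $c_0$ on $[-2,2]$, and put mass at most $1/10$ outside $[-R,R]$. This is Condition (C3) of \cite{LMW}, together with a tail condition that every fixed density meets for some $R$. The class contains the standard normal and Cauchy densities. The noise variables are independent given the design and follow one of three models.

\medskip
\noindent\textbf{(N1)} They have the known Student density $f(x)\propto(1+x^2)^{-(1+\alpha)/2}$, where $0<\alpha<2$.

\noindent\textbf{(N2)} They have a common unknown density $f\in\mathcal F$.

\noindent\textbf{(N3)} Those in row $i$ have an unknown density $f_i\in\mathcal F$.

\medskip
Let $\Risk_j=\inf_{\wh A}\sup\E\|\wh A-\As\|/n$, where the infimum is over all estimators and the supremum is over $\As\in\mathcal A_r$ and the noise laws of model (N$j$). We begin with the existing methods.

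\begin{thm}[Existing estimators]\label{thm:example}
Assume (C1) and standard Cauchy noise. Divide the matrix into square blocks of side $n'$, where $pn'\ge\log n$, and let $N_l$ be the number of observations in block $l$. There are an absolute constant $C_2$ and a matrix $\As\in\mathcal A_r$ with
\[
\|\As\|/n\gtrsim\sqrt{rn\log n/N}
\]
such that the following hold with probability at least $1-1/n$.

(i) On the full sample, $\wh A_{\rm LAD}=0$ for every $\lambda\ge C_2\sqrt{\log n/(nN)}$.

(ii) The distributed initial estimator and all its refinements are zero, provided that the block penalties are at least $C_2\sqrt{\log n/(n'N_l)}$, the refinement penalties are as in (i), and the density estimates are at least $f(0)/2$.
\end{thm}

This covers the penalty levels of \cite{LMW} with large constants. The example also shows that Lemma 1 of \cite{LMW} cannot hold as stated. That lemma bounds $n\|\Sigma\|$, where $\Sigma=N^{-1}\sum_k(\widetilde Y_k-\langle X_k,\As\rangle)X_k$, by the order $\sqrt{n\log n/N}+\delta^2$. Here $\delta$ is the normalized Frobenius error of $\wh A_0$. In our example $\wh A_0=0$ and $\delta^2\asymp rn\log n/N$, but $n\|\Sigma\|\gtrsim\delta$ when $r\to\infty$ and $\delta\to0$. The example does not contradict the Frobenius bound of \cite{LMW}. We use neither of these statements.

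\begin{thm}[Student noise]\label{thm:student}
Under (C1),
\[
\Risk_1\asymp\sqrt{\frac nN}\,\{\log\log(16r)\}^{1-\alpha/2},
\]
and Algorithm 1 attains this rate.
\end{thm}

For Cauchy noise ($\alpha=1$), the heavy-tailed case simulated in \cite{LMW}, the factor $r\log n$ in the squared error can therefore be lowered to $\log\log(16r)$, and no further. The next result gives the cost of not knowing the density.

\begin{thm}[One unknown density]\label{thm:iid}
Under (C1),
\[
\sqrt{\frac nN}+\frac{rn}{N\log n}\ \lesssim\ \Risk_2\ \lesssim\ \log(16r)\Big(\sqrt{\frac nN}+\frac{rn}{N}\Big),
\]
and Algorithm 1 attains the upper bound.
\end{thm}

The term $rn/N$ is the square of the Frobenius rate. Hence a quadratic remainder can be achieved with suitable pseudo data, but no higher-order correction can remove it. Up to logarithms, the median matrix is as easy as the mean matrix if and only if $N\gtrsim r^2n$.

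\begin{thm}[Row-dependent densities]\label{thm:rows}
Under (C1),
\[
\frac1{(\log n)^{3/2}}\sqrt{\frac{rn}N}\ \lesssim\ \Risk_3\ \lesssim\ \sqrt{\frac{rn}N}.
\]
The lower bound holds even if only two densities occur, on known sets of rows. If $r\ge C\log^3n$, it also holds for estimating the single number $\|\As\|/n$.
\end{thm}

\subsection{Main Lemmas and Proof Outline}

The upper bounds rest on the existence of linearizing transformations. In the next lemma, $F$ is the distribution function of the noise.

\begin{lem}\label{lem:psi}
(i) Under (N1), there is a function $\psi$ with $d(\psi,F)=0$ and $|\psi(y)|\lesssim\min(|y|,T_r)$.

(ii) There is $C_0=C_0(R)$ such that, for every $f\in\mathcal F$, some $\psi\in\Psi$ has $d(\psi,F)=0$.
\end{lem}

The lower bounds use matrices with at most $r$ distinct nonzero rows, each repeated several times. Every column then has $r$ free values, and the number of repetitions controls how often each value is observed.

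For Theorem \ref{thm:student}, most values are observed at most once. Estimating a column average is then essentially the problem of estimating the mean of a mixing distribution. The following perturbation moves that mean while barely changing the mixture. Let $\mathcal S=\{z:|{\rm Im}\,z|<1/2\}$ and $\mathcal S_T=\{z\in\mathcal S:|z|\le T+1\}$.

\begin{lem}\label{lem:sigma}
Let $f$ be as in (N1) and let $T\ge1$. There is a signed measure $\sigma$ on $[-1,1]$, of total variation $\|\sigma\|\le\exp(e^{C_3T})$ for an absolute constant $C_3$, such that
\[
\int d\sigma=0,\qquad\int x\,d\sigma\ge\frac12,\qquad\int\frac{(\sigma*f)^2}{f}\lesssim T^{\alpha-2}.
\]
Moreover, $|\int G\,d\sigma|\le3\sup_{\mathcal S_T}|G|$ for every $G$ analytic on $\mathcal S$.
\end{lem}

For Theorems \ref{thm:iid} and \ref{thm:rows}, each value is observed on the order of $D$ times. The uncertainty about the value conceals the phase of a fast oscillation in the noise density, and this phase moves the median. Let $\varphi$ be the standard normal density.

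\begin{lem}\label{lem:phase}
Let $D\ge24\log n$, $h=(24D\log n)^{-1/2}$ and $g_\pm(x)=\varphi(x)\{1\pm h\sin(x/h)\}$.

(i) The densities $g_\pm$ have medians $\pm\mu$, where $\mu\asymp h^2$, and $g_\pm(\cdot\pm\mu)\in\mathcal F$.

(ii) Let $U\sim N(0,1/D)$ and, independently, let $\xi_1,\dots,\xi_t$ be i.i.d.\ with density $g_\pm$, where $t\le2D$. The two laws of $(U+\xi_1,\dots,U+\xi_t)$ are within $Cn^{-4}$ in total variation.
\end{lem}

\section{Conclusion}

In all three noise models, the Frobenius error $\sqrt{rn/N}$ is attainable. The spectral norm separates them. The rank enters through an iterated logarithm for Student noise, through the term $rn/N$ for one unknown density, and through the full factor $\sqrt r$ for row-dependent densities.

Logarithmic gaps remain in Theorems \ref{thm:iid} and \ref{thm:rows}. We have treated square matrices and uniform sampling, and we have not evaluated Algorithm 1 numerically. As in \cite{LMW}, no incoherence is assumed. The examples for Theorems \ref{thm:example}, \ref{thm:student} and \ref{thm:rows} are supported on a small fraction of the rows, so the rates for incoherent matrices may be smaller.

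\appendix
\section{Proofs}

Condition (C1) is in force throughout, and $M=\lfloor N/3\rfloor$. The first two lemmas are standard in method. They remove the logarithm from the bounds of \cite{EG,ACL} by means of a sharp matrix inequality, as is done for other losses in \cite{LW}.

\begin{lem}\label{lem:norm}
Let $(X_k,\zeta_k)$, $k\le M$, be i.i.d.\ with $\E(\zeta_k^2\mid X_k)\le1$ and $\zeta_k^2\le b$, where $1\le b\lesssim\min(r,\log n)$. Then $\E\|\sum_k(\zeta_kX_k-\E\zeta_kX_k)\|\lesssim\sqrt{M/n}$.
\end{lem}

\begin{proof}
By symmetrization, it suffices to bound $\E\|\sum_kZ_k\zeta_kX_k\|$ for independent standard normal $Z_k$. Given the pairs $(X_k,\zeta_k)$, this matrix has independent Gaussian entries, with variances $v_{ij}$ say. By \cite[Theorem 3.1]{BvH}, its conditional expected norm is at most $C(\sqrt v+\sqrt{v_*\log n})$. Here $v$ is the largest row or column sum of the $v_{ij}$, and $v_*=\max v_{ij}$.

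Each row or column sum is a sum of independent variables in $[0,b]$ and has mean at most $M/n$. The exponential moment bound gives $\E v\le(e-1)M/n+b\log(2n)\lesssim M/n$.

Next, $v_*\le b\omega$, where $\omega$ is the largest number of visits to one entry, and $\Pr(\omega\ge j)\le n^2(M/n^2)^j/j!$. If $M\le n^{3/2}$, then $\E\omega\lesssim1$ and $\E v_*\log n\lesssim r\log n\lesssim M/n$. Otherwise $\E\omega\lesssim\log n$ and $\E v_*\log n\lesssim\log^3n\lesssim M/n$.
\end{proof}

\begin{lem}\label{lem:pilot}
In each of (N1)--(N3), the initial estimator of Algorithm 1 satisfies $\E\|\wh A_0-\As\|_F^2/n^2\lesssim rn/N$.
\end{lem}

\begin{proof}
Let $c_0$ be a lower bound for the noise densities on $[-2,2]$. For $\Delta\in\mathcal B-\As$, put
\[
\mathcal L(\Delta)=\frac1M\sum_k\big(|\epsilon_k-\langle X_k,\Delta\rangle|-|\epsilon_k|\big).
\]
For $|x|\le2$ we have $\E(|\epsilon-x|-|\epsilon|)=\int_0^x(2F-1)\ge c_0x^2$. Hence $\E\mathcal L(\Delta)\ge c_0\|\Delta\|_F^2/n^2$.

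Let $Z(\rho)$ be the supremum of $|\mathcal L-\E\mathcal L|$ over such $\Delta$ with $\|\Delta\|_*\le\rho$. Symmetrization, contraction and Lemma \ref{lem:norm} give $\E Z(\rho)\le\lambda\rho/8$ for large $C_1$. Changing one observation changes $Z(\rho)$ by at most $4/M$. By the bounded differences inequality, $Z(\rho)\le\lambda\rho/4$ except with probability $\exp(-M\lambda^2\rho^2/512)$.

Work on this event, with $\rho\ge16r\lambda n^2/c_0$. Following the convexity argument in \cite{BG}, let $\Delta=t(\wh A_0-\As)$, where $t\le1$ is the largest value for which $\|\Delta\|_*\le\rho$. Convexity gives $\mathcal L(\Delta)+\lambda(\|\As+\Delta\|_*-\|\As\|_*)\le0$. Decomposability of the nuclear norm gives
\[
\|\As+\Delta\|_*-\|\As\|_*\ge\|\Delta\|_*-2\sqrt{2r}\,\|\Delta\|_F .
\]
Therefore
\[
\frac{c_0}{2n^2}\|\Delta\|_F^2+\lambda\|\Delta\|_*\le Z(\rho)+\frac{4r\lambda^2n^2}{c_0}\le\frac{\lambda\rho}2 .
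\]
This forces $t=1$, and so $\|\wh A_0-\As\|_F^2/n^2\le\lambda\rho/c_0$. Integrating the tail bound shows that the expectation is $O(rn/N+N^{-1/2})$. Finally, $N^{-1/2}\le n/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
For Cauchy noise, $\E\sign(x+\epsilon)=(2/\pi)\arctan x$. Let $H$ be an $r\times n$ matrix with independent entries, equal to $1$ with probability $1/3$ and to $-\tan(\pi/8)$ otherwise. Its entries have mean $(3-2\sqrt2)/3>0.05$. The entries of $W=(2/\pi)\arctan H$, defined entrywise, equal $1/2$ or $-1/4$ and have mean zero.

Form $\As$ by repeating each row of $H$ exactly $s=\lfloor p^{-1}\log n\rfloor$ times and filling the remaining rows with zeros. There are $m=rs\le n/12$ nonzero rows.

Regard the whole matrix as one more block, of side $n'=n$. Each block involves a submatrix of $W$ with at most $n'$ rows and $n'$ columns. By the standard bound for independent bounded centered entries \cite[Theorem 4.4.5]{Vershynin}, this submatrix has norm at most $C\sqrt{n'}$ except with probability $2e^{-4n'}\le2n^{-4}$. We can therefore fix $H$ so that all these bounds hold and its average entry is at least $0.05$. Then $\|\As\|\ge0.05\sqrt{mn}$, and $m/n\asymp rn\log n/N$.

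Let $S_l$ be the sum of $\sign(Y_k)X_k$ over the observations in block $l$. Since rows are repeated at most $s$ times,
\[
\|\E S_l\|\le Cp\sqrt{sn'}\le C\sqrt{pn'\log n}.
\]
The centered summands have norm at most $2$, and their matrix variance is at most $pn'$. The matrix Bernstein inequality \cite{Tropp} and the condition $pn'\ge\log n$ give $\|S_l-\E S_l\|\le C\sqrt{pn'\log n}$, except with probability $n^{-4}$. Also, $N_l\ge pn'^2/2$ except with probability $\exp(-pn'^2/8)\le n^{-4}$. Thus, with probability at least $1-1/n$, every block satisfies
\begin{equation}\label{eq:score}
\|S_l\|/N_l\le C\sqrt{\log n/(n'N_l)} .
\end{equation}

The gradient of the absolute deviation loss at zero is $-S_l/N_l$. If a convex loss has a gradient at zero of spectral norm less than $\lambda$, then zero is the unique minimizer of the loss plus $\lambda\|\cdot\|_*$. For large $C_2$, this proves (i) and shows that the distributed initial estimator is zero. At $\wh A_0=0$, the pseudo data are $\sign(Y_k)/(2\wh f(0))$. The gradient of the quadratic loss at zero is then $-\{N\wh f(0)\}^{-1}\sum_k\sign(Y_k)X_k$. So (ii) follows from \eqref{eq:score} by induction.

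For the remark after the theorem, the kernel estimator of \cite{LMW} at $\wh A_0=0$ is consistent for $f(0)$ when $m/n\to0$. Then \eqref{eq:score} and the matrix Bernstein inequality give $\|\Sigma+\As/n^2\|\lesssim\sqrt{\log n/(nN)}$ with probability tending to one. Hence $n\|\Sigma\|\gtrsim\sqrt{m/n}\asymp\delta$ when $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
In both parts we construct a function $\chi$ with $|\chi-1|\le r^{-1/2}$ on $[-2,2]$, and a bounded integrable $\psi'$ with $\E\psi'(x+\epsilon)=\chi(x)$. We take the primitive $\psi$ with $\E\psi(\epsilon)=0$. Then $\E\psi(x+\epsilon)=\int_0^x\chi$, which gives $d(\psi,F)=0$. Write $g^\wedge$ for the Fourier transform of $g$.

(i) Let
\[
\chi(z)=1-\exp\{-L_r/\cosh(z/2)\}.
\]
On $[-2,2]$ we have $|\chi-1|\le e^{-L_r/\cosh1}\le r^{-1/2}$. For $z=x+iy$ with $|y|\le2$, the real part of $\cosh(z/2)$ is at least $\cos(1)\cosh(x/2)$. Since $|1-e^{-u}|\le\min(2,|u|)$ when ${\rm Re}\,u\ge0$, it follows that $|\chi(z)|\le\min(2,4L_re^{-|x|/2})$.

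The even function $\chi_1(x)={\rm Re}\,\chi(x+2i)$ therefore satisfies $\|\chi_1\|_\infty\le2$ and $\|\chi_1\|_1\lesssim T_r$. Shifting the contour gives $\chi_1^\wedge(\omega)=\cosh(2\omega)\chi^\wedge(\omega)$.

The transform $f^\wedge(\omega)$ is a positive multiple of $|\omega|^{\alpha/2}K_{\alpha/2}(|\omega|)$, where $K_{\alpha/2}$ is the modified Bessel function. It is positive everywhere and smooth away from zero. At infinity, both it and its derivative have size $|\omega|^{(\alpha-1)/2}e^{-|\omega|}$. Split the function $1/\{f^\wedge(\omega)\cosh(2\omega)\}$ with a smooth cutoff around zero. The compactly supported part is the transform of an integrable function by Wiener's division theorem. So is the other part, because it and its derivative are square integrable. Hence the whole function equals $w^\wedge$ for a real, even $w\in L^1$ that does not depend on $r$.

Put $\psi'=\chi_1*w$. Then $\psi'*f=\chi$, $\|\psi'\|_\infty\lesssim1$ and $\|\psi'\|_1\lesssim T_r$. The primitive with $\E\psi(\epsilon)=0$ is odd, which proves (i).

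(ii) Let $b=1/(40R)$, and let $\kappa$ be the de la Vall\'ee Poussin kernel with $\kappa^\wedge=1$ on $[-b,b]$. It satisfies $\|\kappa\|_1\le3$ and $\|\kappa'\|_1\le6b$. Write $\check f(x)=f(-x)$ and $u=\kappa-\kappa*\check f$. Then
\[
\|u\|_1\le\E\|\kappa-\kappa(\cdot+\epsilon)\|_1\le6bR+6\Pr(|\epsilon|>R)\le3/4 .
\]
So $w=\sum_{j\ge0}u^{*j}$ is a signed measure of total variation at most $4$, and $w^\wedge\check f^\wedge=1$ on $[-b,b]$.

Let $K=\lceil L_r\rceil$, and let $\phi(x)$ be the probability density proportional to $(\sin t/t)^{2K}$, where $t=bx/(2K)$. Its transform vanishes outside $[-b,b]$. The integral of $(\sin t/t)^{2K}$ over $|t|\le K^{-1/2}$ is at least $\frac43K^{-1/2}$, and its integral over $|t|>2$ is at most $4^{1-K}/(2K-1)$. Thus $\phi$ has mass at most $3\cdot4^{-K}\le r^{-1/2}$ outside $[-4K/b,4K/b]$.

Let $\chi$ be the convolution of $\phi$ with the indicator of $\{|x|\le2+4K/b\}$. Then $0\le\chi\le1$, $|\chi-1|\le r^{-1/2}$ on $[-2,2]$, and $\chi^\wedge$ vanishes outside $[-b,b]$. Put $\psi'=\chi*w$. We obtain $\psi'*\check f=\chi$, $\|\psi'\|_\infty\le4$ and $\|\psi'\|_1\le8(2+4K/b)\le C_0L_r$. Since $\E\psi(\epsilon)=0$, the function $\psi$ has a zero, so $\|\psi\|_\infty\le C_0L_r$ as well.
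\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:student}--\ref{thm:rows}]
For Theorem \ref{thm:rows}, use $\wh A_0$ and Lemma \ref{lem:pilot}.

For the other two, condition on the first two samples and put $\Delta=\As-\wh A_0$. Entry $(i,j)$ of the conditional bias of $\wh A$ is $\E\psi(\Delta_{ij}+\epsilon)-\Delta_{ij}$. The bias therefore has Frobenius norm at most $\|\Delta\|_F/\sqrt r+n\,d(\psi,F)$. Suppose that a nonrandom $v\ge1$ satisfies $\E\psi(x+\epsilon)^2\le v$ for $|x|\le2$, and that $\|\psi\|_\infty^2/v\lesssim\min(r,\log n)$. Lemmas \ref{lem:norm} and \ref{lem:pilot} then give
\begin{equation}\label{eq:upper}
\E\|\wh A-\As\|/n\lesssim\sqrt{vn/N}+\E\,d(\psi,F).
\end{equation}

Under (N1), Lemma \ref{lem:psi}(i) gives $d(\psi,F)=0$ and permits $v\asymp T_r^{2-\alpha}$, with $\|\psi\|_\infty^2/v\lesssim T_r^2$. This proves the upper bound in Theorem \ref{thm:student}.

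Under (N2), take $v=(C_0L_r)^2$. Integration by parts shows that $|d(\psi,F)-d(\psi,\wh F)|\le C_0L_r\|\wh F-F\|_\infty$ on $\Psi$. Comparing the chosen $\psi$ with the function in Lemma \ref{lem:psi}(ii), we get $d(\psi,F)\le2C_0L_r\|\wh F-F\|_\infty$. By \eqref{eq:upper}, it remains to prove that $\E\|\wh F-F\|_\infty\lesssim rn/N$.

Given the first sample, the residuals have distribution function $G(t)=n^{-2}\sum_{i,j}F(t-\Delta_{ij})$. Let $\bar\Delta$ be the average entry of $\Delta$. In a Taylor expansion about $t-\bar\Delta$ the linear terms cancel, so
\[
|G(t)-F(t-\bar\Delta)|\le C_L\|\Delta\|_F^2/(2n^2).
\]
Let $\wh G$ be the empirical distribution function of the residuals, and put $\eta=\|\wh G-F(\cdot-\bar\Delta)\|_\infty$. Lemma \ref{lem:pilot} and the Dvoretzky--Kiefer--Wolfowitz inequality give $\E\eta\lesssim rn/N+N^{-1/2}\lesssim rn/N$.

The sample median $\wh m$ satisfies $|F(\wh m-\bar\Delta)-1/2|\le\eta$. If $\eta<2c_0$, this gives $|\wh m-\bar\Delta|\le\eta/c_0$. Since $\wh F=\wh G(\cdot+\wh m)$ and $\|f\|_\infty\le\sqrt{C_L}$, we conclude that $\|\wh F-F\|_\infty\lesssim\eta$. If $\eta\ge2c_0$, the same bound is trivial.
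\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sigma}]
We first solve the problem on $[-T,T]$ and then move the solution into $[-1,1]$. Let $\sigma_0(x)=T^{-2}\sign(x)$ on $[-T,T]$, and zero elsewhere. Then $\int\sigma_0=0$, $\int x\sigma_0=1$ and $\|\sigma_0\|_1=2/T$. We have $|\sigma_0*f|\le T^{-2}$ everywhere, and $|\sigma_0*f(y)|\le16f(y)/T$ for $|y|\ge2T$. Hence
\begin{equation}\label{eq:sigma0}
\int\frac{(\sigma_0*f)^2}f\lesssim T^{-4}T^{2+\alpha}+T^{-2}\lesssim T^{\alpha-2}.
\end{equation}

The map $\theta(z)=\tanh(\pi z/2)$ sends $\mathcal S$ conformally onto the unit disc. Put $\delta=\{1-\theta(T)\}/4$, so that $e^{-\pi T}/4\le\delta\le e^{-\pi T}/2$. For $|w|\le1-\delta$,
\[
|\theta^{-1}(w)|\le\pi^{-1}\log(2/\delta)\le T+1 .
\]
Let $K=\lceil\delta^{-2}\rceil$ and $t_j=j\delta/K$ for $1\le j\le K$, and let $\ell_j$ be the Lagrange polynomials of these nodes. Define $\sigma$ by placing the mass $\int\ell_j(\theta(x))\sigma_0(x)\,dx$ at the point $\theta^{-1}(t_j)\in[0,1]$.

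Since $\sum_j\ell_j=1$, we have $\int d\sigma=0$. For $|t|\le1-4\delta$ we have $|\ell_j(t)|\le(K/\delta)^K$. Hence $\|\sigma\|\le2K(K/\delta)^K\le\exp(e^{C_3T})$.

Let $G$ be analytic on $\mathcal S$ and put $g=G\circ\theta^{-1}$. For $|t|\le1-4\delta$, Hermite's formula states that
\[
g(t)-\sum_j\ell_j(t)g(t_j)=\frac1{2\pi i}\oint_{|w|=1-\delta}\frac{g(w)}{w-t}\prod_j\frac{t-t_j}{w-t_j}\,dw .
\]
Each factor of the product has modulus at most $(1-3\delta)/(1-2\delta)\le1-\delta$, and $|w-t|\ge3\delta$. Set $t=\theta(x)$ and integrate against $\sigma_0$. This gives
\begin{equation}\label{eq:extrap}
\Big|\int G\,d\sigma-\int G\sigma_0\Big|\le\delta^{-1}e^{-1/\delta}\sup_{\mathcal S_T}|G|\le\frac1{4T^4}\sup_{\mathcal S_T}|G| .
\end{equation}
The last assertion of the lemma follows, and the choice $G(z)=z$ gives $\int x\,d\sigma\ge1/2$.

For real $y$ and $z\in\mathcal S$ with real part $x$,
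\[
{\rm Re}\{1+(y-z)^2\}\ge\tfrac34\{1+(y-x)^2\}\ge\frac{3(1+y^2)}{8(1+x^2)} .
\]
Thus $z\mapsto f(y-z)$ is analytic on $\mathcal S$, and
\begin{equation}\label{eq:strip}
\sup_{z\in\mathcal S_T}|f(y-z)|\le CT^3f(y).
\end{equation}
By \eqref{eq:extrap}, $|\sigma*f-\sigma_0*f|\le Cf/T$. Together with \eqref{eq:sigma0}, this completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:student}]
Suppose first that $r\ge r_0$ for a large constant $r_0$. Take $\sigma$ from Lemma \ref{lem:sigma} with $T=(2C_3)^{-1}\log\log r$, so that $\|\sigma\|\le\exp(\sqrt{\log r})$. For a small constant $c_1\le1$, put
\[
s=\lceil r^{-1/2}/p\rceil,\qquad m=rs,\qquad\tau=sp,\qquad\beta^2=\frac{c_1T^{2-\alpha}}{r\tau}.
\]
By (C1), $m\le n$ and $r^{-1/2}\le\tau\le r^{-1/2}+1/\log r$. For large $r_0$ we therefore have $T\ge1$, $\tau T^{14}\le1$ and $\beta\|\sigma\|\le1$. In particular,
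\[
\nu_\pm=|\sigma|/\|\sigma\|\pm\beta\sigma
\]
are probability measures on $[-1,1]$. Their means are $a_0\pm\gamma$ for some $a_0$ and some $\gamma\ge\beta/2$.

\emph{The prior.} Split the first $m$ rows into $r$ groups of size $s$, and set the other rows to zero. Call the intersection of a group and a column a cell. Give each column an independent fair sign. Given the signs, fill each cell with a single value, drawn independently from $\nu_+$ or $\nu_-$ according to the sign of its column. The resulting matrix lies in $\mathcal A_r$.

\emph{The information about one sign.} A cell observed $t$ times yields the density $\int\prod_{i\le t}f(y_i-x)\,d\nu_\pm(x)$, which is at least $8^{-t}\prod_if(y_i)$. Let $I_t$ be the Kullback--Leibler divergence between these two densities, and bound it by the $\chi^2$ divergence. Lemma \ref{lem:sigma} gives $I_1\lesssim\beta^2T^{\alpha-2}$. Its last assertion, applied to $G(z)=\prod_if(y_i-z)$ with \eqref{eq:strip}, gives $I_t\le36\beta^2(CT^6)^t$ for every $t$.

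A cell is observed exactly $t$ times with probability at most $\tau^t/t!$. Given the design, the other columns are independent of a given column and its sign. So the divergence between the laws of the entire sample under the two values of that sign is at most
\[
r\sum_{t\ge1}\frac{\tau^t}{t!}I_t\le Cr\tau\beta^2\big(T^{\alpha-2}+\tau T^{12}\big)\le2Cc_1\le\frac12
\]
for small $c_1$. By Pinsker's inequality, every guess of the sign is wrong with probability at least $1/4$.

\emph{From signs to the spectral norm.} Let $a_j$ and $\wh a_j$ be the averages of $\As$ and of an arbitrary estimator $\wh A$ over the first $m$ entries of column $j$. By Chebyshev's inequality, $a_j$ is within $\gamma/2$ of its conditional mean $a_0\pm\gamma$, except with probability $4/(r\gamma^2)\le16\tau/c_1$. This is at most $1/8$ for large $r_0$. Considering the guess $\sign(\wh a_j-a_0)$, we find that $|\wh a_j-a_j|\ge\gamma/2$ with probability at least $1/8$.

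Let $J\le n$ be the number of columns where this happens. Multiplying $\wh A-\As$ on the left by the normalized indicator of the first $m$ rows gives
\[
\|\wh A-\As\|\ge\frac\gamma2\sqrt{mJ}\ge\frac\gamma2\sqrt{\frac mn}\,J .
\]
Since $\E J\ge n/8$ and $m/n=r\tau n/N$, we obtain $\Risk_1\gtrsim\beta\sqrt{r\tau n/N}\asymp\sqrt{T_r^{2-\alpha}n/N}$.

\emph{Small rank.} For any $r\ge1$, we may instead fill each column with the constant $\gamma$ or $-\gamma$, where $\gamma=c\sqrt{n/N}$. This matrix has rank one. Since $|f'|\le Cf$, the divergence for one sign is at most $C\gamma^2N/n\le1/2$. The preceding step, with $m=n$, gives $\Risk_1\gtrsim\sqrt{n/N}$. This settles the case $r<r_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:phase}]
(i) The perturbation is odd, so $g_\pm$ are densities and $g_-(x)=g_+(-x)$. Two integrations by parts give
\[
\int_0^\infty g_+=\tfrac12+h^2\varphi(0)+O(h^3).
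\]
Near zero, $g_+$ is bounded above and below by positive constants. Its median $\mu$ is therefore positive and of order $h^2$. We have $h\le1/(24\log n)$, $|g_\pm-\varphi|\le h\varphi$ and $|g_\pm'|\le(1+h)\|\varphi'\|_\infty+\|\varphi\|_\infty<1$. Hence the recentered densities lie in $\mathcal F$ for large $n$.

(ii) Fix $y\in\mathbb R^t$, and let $P_0(y)$ be the joint density under standard normal noise. Write
\[
Q(u)=\prod_{i\le t}\{1+h\sin((y_i-u)/h)\}=\sum_kq_ke^{iku/h}.
\]
Since $Q>0$, we have $|q_k|\le q_0$. The two joint densities are
\[
P_+(y)=P_0(y)\,\E Q(V),\qquad P_-(y)=P_0(y)\,\E Q(V+\pi h),
\]
where $V$ has the posterior law of $U$ given $y$ under standard normal noise. This law is normal with variance $1/(t+D)\ge1/(3D)$, so
\[
|\E e^{ikV/h}|\le\exp\{-k^2/(6Dh^2)\}=n^{-4k^2}.
\]
Both expectations therefore equal $q_0\{1+O(n^{-4})\}$. Thus $P_+/P_-=1+O(n^{-4})$ uniformly in $y$.
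\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:iid} and \ref{thm:rows}]
Choose an integer $m\in[r,n]$ and put $D=2mp/r$. Suppose that
\begin{equation}\label{eq:D}
D\ge24\log n,\qquad\frac{D\log^2n}{rn}\lesssim\frac{\log^3n}{n}.
\end{equation}
Split the first $m$ rows into $r$ groups of size at most $2m/r$, and define cells as before. Attach an independent $U\sim N(0,1/D)$ to each cell. Under hypothesis $\pm$, the entries of the cell equal $U\pm\mu$, and the noise in the first $m$ rows has density $g_\pm(\cdot\pm\mu)$ from Lemma \ref{lem:phase}. Any remaining rows have zero entries and standard normal noise.

The matrix has rank at most $r$. It lies in $\mathcal A_r$ except with probability $2n^2e^{-D/8}\le2/n$.

An observation in a cell has the form $U+\xi$ with $\xi\sim g_\pm$. By Chernoff's inequality, every cell is observed at most $2D$ times, except with probability $n^2e^{-D/3}$. Given the design, the cells are independent. Lemma \ref{lem:phase}(ii) therefore shows that the laws of the data under the two hypotheses are within $O(n^{-2})$ in total variation.

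The average of $\As$ over the first $m$ rows is $\bar U\pm\mu$, where $\bar U$ is centered with variance at most $2/(rnD)$. Since $\mu\asymp1/(D\log n)$, condition \eqref{eq:D} gives $|\bar U|\le\mu/2$ with probability $1-o(1)$. Under one of the hypotheses, the corresponding average of any estimator has the wrong sign, or is zero, with probability at least $1/2-o(1)$. So, with probability at least $1/3$, we have $\As\in\mathcal A_r$ and an error of at least $\mu/2$ in this average. Such an error implies $\|\wh A-\As\|\ge\sqrt{mn}\,\mu/2$. The minimax risk is thus at least
\begin{equation}\label{eq:lower}
\frac{c}{D\log n}\sqrt{\frac mn}.
\end{equation}

\emph{Theorem \ref{thm:iid}.} The Cauchy density lies in $\mathcal F$, so Theorem \ref{thm:student} gives $\Risk_2\gtrsim\sqrt{n/N}$. We may therefore assume $rn/(N\log n)\ge\sqrt{n/N}$. Take $m=n$, so that the noise is i.i.d.\ under each hypothesis. Then $D=2N/(rn)\ge24\log n$ and $D\log^2n/(rn)\le2/n$. Now \eqref{eq:lower} gives $\Risk_2\gtrsim rn/(N\log n)$.

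\emph{Theorem \ref{thm:rows}.} Take $m=\lceil12p^{-1}r\log n\rceil$, which is at most $n$ by (C1). Then $24\log n\le D\le24\log n+2$, so \eqref{eq:D} holds. Since $m/n\asymp rn\log n/N$, the bound \eqref{eq:lower} is the stated one.

For the last assertion, add $\mu$ to the first $m$ rows under both hypotheses. This does not change the total variation distance. With probability $1-o(1)$, hypothesis $+$ now gives $\|\As\|\ge\frac32\mu\sqrt{mn}$. Under hypothesis $-$, the matrix consists of the rows of an $r\times n$ matrix with independent $N(0,1/D)$ entries, each repeated at most $2m/r$ times. With probability $1-o(1)$,
\[
\|\As\|\le3\sqrt{\frac{2mn}{rD}}\le\frac12\mu\sqrt{mn}
\]
when $r\ge C\log^3n$. The same two-point argument therefore applies to $\|\As\|/n$.
\end{proof}

\end{document}
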